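# Sharp Error Bounds for Markov Chain Approximations of Piecewise Deterministic SIS Models with Vaccination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the generic accuracy of Markov chain approximations for a controlled regime-switching SIS model with vaccination, stopped at an eradication threshold, when switching is the only noise. The running cost is Lipschitz and nondecreasing in the prevalence. The chains have mesh $h$, a fixed stencil, jump rates $O(1/h)$, and drift error $O(\sqrt h)$. For each initial state and almost all recovery rates and thresholds, the error is $O(\sqrt{h\log(1/h)})$. The main result is a matching lower bound. In a two-regime model whose smooth cost vanishes near the threshold in one regime, every such chain has an error of exactly this order on an open set of initial states, for an open set of rates and thresholds. For each such approximation, a three-regime model with a strictly positive cost has an error of order at least $\sqrt h$ on an open set of initial states.

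**Key words.** Regime switching; SIS epidemic model; Markov chain approximation; exit time; tangency problem; lower bound.

**Brief Title.** Sharp Error Bounds for Hybrid SIS Models

## 1 Introduction

This work concerns the accuracy of numerical methods for epidemic control in a random environment. Let $I$ and $v$ be the infected and vaccinated fractions of a population. They evolve by

$$
\begin{cases}
\dot I=I\big[\lambda_\alpha(1-I-v)-\mu_\alpha-\gamma_\alpha-c\big],\\
\dot v=\mu_\alpha q+p(1-I-v)-(\mu_\alpha+\varepsilon_\alpha)v.
\end{cases}\tag{1.1}
$$

Here $\alpha$ is a finite Markov chain, as in [6], and $\lambda,\mu,\gamma,\varepsilon$ are the rates of contact, death, recovery, and loss of immunity. The treatment rate $c$ and the vaccination controls $p,q$ are chosen to minimize a discounted cost until $I$ falls to a threshold $\xi$. Tran and Yin [15] formulated this problem, allowing also white noise of intensity $\sigma_\alpha$ in the contact rate. They constructed an upwind chain and stated, without a rate, that its value $V^h$ converges to the true value $V$ [15, Theorem 4.2]. We ask how far this statement can be improved, and answer the question for the subfamily $\sigma\equiv0$.

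The standard error bound for monotone schemes is $O(\sqrt h)$. We refer to [2, 8] for the whole space, and to [4, 10] for error bounds in domains that admit a barrier function. The exponent $1/2$ reflects the smearing of a transported singularity, an effect confined to a thin layer; see [14] for its sharpness for conservation laws. First-order bounds for controllable minimum time problems are proved in [1]. For switching diffusions, rates with a stopping time are studied in [12], and nondegenerate models are treated in [11]. The order $\sqrt{h\log(1/h)}$ occurs in [5] as an upper bound for time discretization of optimal switching. Model (1.1) need not be controllable at the threshold, so its paths may touch the threshold without crossing it. This is the tangency problem of Kushner and Dupuis [9, Chapter 10].

One might expect tangency to matter only for exceptional initial states or thresholds. We show that under switching the optimal control produces it with positive probability, with no tuning of parameters. In one regime of our model, immunity wanes quickly, and full treatment eradicates the disease only from states on or below a certain curve. In the other regime treatment is costly, and it is optimal to treat just enough to avoid crossing that curve. A chain must keep a safety margin. A margin $x\sqrt h$ has a cost of order $x\sqrt h$ and leaves a failure probability of at least about $e^{-Cx^2}$. Balancing the two gives

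$$r_h:=\sqrt{h\log(1/h)} .$$

Theorem 4.1 proves that $r_h$ is the exact order of the error in this model, for every scheme in the class defined below. Thus even the classical order $\sqrt h$ fails on open sets of states and parameters. We know of no earlier lower bound of this kind. Theorem 3.2 shows that, at a given initial state, no worse order occurs on a set of parameters of positive measure.

Section 2 states the problem. Section 3 defines the schemes and gives the upper bound. Section 4 contains the lower bounds, and Section 5 gives explicit parameters. Section 6 discusses what remains open. The proofs are collected in the appendix.

## 2 Formulation

Let $\alpha$ have finite state space $\mathcal M$ and generator $\Lambda$. Write $z=(i,v)$ and $u=(c,p,q)\in\mathcal U\times\mathcal V_p\times\mathcal V_q$, where $\mathcal U\subset[0,\infty)$ and $\mathcal V_p,\mathcal V_q\subset[0,1]$ are nonempty and compact. Denote the right side of (1.1) by $b(z,\ell,u)=(b_1,b_2)$, and put

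$$f_\ell(i,v)=\lambda_\ell(1-i-v)-\mu_\ell-\gamma_\ell .$$

The square $[0,1]^2$ and the triangle $i+v\le1$ within it are invariant. Controls are progressively measurable for a filtration in which $\alpha$ is Markov. With $\tau=\inf\{t:I(t)\le\xi\}$, the value function is

$$V(z,\ell)=\inf_{u(\cdot)}\mathbb E_{z,\ell}\int_0^\tau e^{-\delta t}F(I(t),\alpha(t),u(t))\,dt .$$

We assume the following throughout.

**(A)**
1. The rates $\lambda_\ell,\mu_\ell,\gamma_\ell,\varepsilon_\ell,\delta$ are positive, and $0<\xi<1$.
2. The cost $F$ is continuous and nonnegative. It is nondecreasing and uniformly Lipschitz in $i$.

## 3 Numerical Algorithm

### 3.1 Approximating Chains

Let $1/h$ be an integer and $S_h=h\mathbb Z^2\cap[0,1]^2$. A *scheme* consists of a finite stencil $\mathcal K\subset\mathbb Z^2\setminus\{0\}$, weights $\pi^h_k(z,\ell,u)\ge0$ for $k\in\mathcal K$, and intervals $\Delta t^h(z,\ell,u)>0$. The weights and intervals are continuous in $u$, and $\pi_k^h=0$ if $z+hk\notin S_h$. We require

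$$\sum_k\pi^h_k\le C_0,\qquad \Big|\sum_k k\pi^h_k-b\Big|\le C_0\sqrt h,\qquad \Delta t^h\le C_0h, \tag{3.1}$$

with $\mathcal K$ and $C_0$ independent of $h$.

From $(z,\ell)$, the chain moves to $(z+hk,\ell)$ with probability $\pi_k^h\Delta t^h/h$ and to $(z,\ell')$, $\ell'\ne\ell$, with probability $\Lambda_{\ell\ell'}\Delta t^h$. It stays put with the remaining probability, assumed nonnegative. Call these probabilities $p^h$. The function $V^h$ vanishes for $i\le\xi$ and otherwise solves

$$V^h(z,\ell)=\min_u\Big[e^{-\delta\Delta t^h}\sum_{z',\ell'}p^h\big((z,\ell),(z',\ell')\mid u\big)V^h(z',\ell')+F(i,\ell,u)\Delta t^h\Big].\tag{3.2}$$

For general $z$, we evaluate $V^h$ at a nearest grid point $z_h$.

**Remark 3.1.** The upwind chain of [15], with $\sigma\equiv0$, is the scheme with $\pi^h_{\pm e_j}=b_j^\pm$ and $\Delta t^h=h/(1+|b_1|+|b_2|-h\Lambda_{\ell\ell})$. We use the square because these transitions can cross the edge $i+v=1$. Suppressing the crossings changes $V^h(z,\ell)$ by $O(h)$ when $i+v<1$; see the proof of Lemma A.1.

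### 3.2 Convergence Results

Let $V_s$ denote the value function when every $\gamma_\ell$ is replaced by $\gamma_\ell+s$ and $\xi$ by $\xi+s$.

**Theorem 3.2.** *Assume (A). The function $s\mapsto V_s(z,\ell)$ is nonincreasing. For every scheme there are constants $L,C$ such that, for small $h$ and all $(z,\ell)$ with $i>\xi$,*

$$V_{Lr_h}(z,\ell)-Cr_h\le V^h(z,\ell)\le V_{-Lr_h}(z,\ell)+Cr_h. \tag{3.3}$$

*Fix $(z,\ell)$ and all data except $((\gamma_\iota)_{\iota\in\mathcal M},\xi)$. For Lebesgue almost every value of this vector with $\xi<i$, every scheme satisfies $V^h(z,\ell)-V(z,\ell)=O(r_h)$.*

The theorem needs no controllability, no convexity of the control sets, and no lower bound on $\delta$.

## 4 A Model with Waning Immunity

From now on $\mathcal U=[0,1]$, $\mathcal V_p=\{0\}$, and $\mathcal V_q=\{q\}$. Then $\dot v=\beta_\alpha(v)$, where $\beta_\ell(v)=\mu_\ell q-(\mu_\ell+\varepsilon_\ell)v$. Let $\bar v_\ell$ be the zero of $\beta_\ell$, and put

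$$H=1-\frac{1+\mu_2+\gamma_2}{\lambda_2},\qquad v_*=H-\xi .$$

Under full treatment in regime 2, we have $\dot I=\lambda_2I(H-I-v)$. The orbit through $(\xi,v_*)$ is therefore tangent to the threshold. We describe its incoming branch by $i=G(v)=e^{g(v)}$, where

$$G=\xi\ \text{ on }[0,v_*],\qquad g'(v)=\frac{\lambda_2(G(v)+v-H)}{|\beta_2(v)|}\ \text{ on }[v_*,1].$$

The treatment rate that would keep the state on the graph of $G$ in regime $\ell$ is

$$\bar c_\ell(v)=f_\ell(G(v),v)-g'(v)\beta_\ell(v).$$

Fix a level $i_1\in(0,1)$, such as a hospital capacity. Let $\phi$ be a smooth nondecreasing function on $[0,1]$ that vanishes exactly on $[0,i_1]$. We impose the following open conditions, which Example 5.1 satisfies.

**(B)**
1. $\max(\bar v_1,\bar v_2)<v_*$, the function $G$ exists on $[0,1]$, and $G(1)<i_1<H-\bar v_2$.
2. $f_1(\xi,0)<0$ and $\bar c_1<1$ on $[0,1]$. Moreover, $\bar c_1(v^\circ)>0$ for some $v^\circ$ with $G(v^\circ)+v^\circ<1$.

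Put $\mathcal G=\{(i,v):\xi<i<G(v),\ i+v<1\}$. Our main result is the following.

**Theorem 4.1.** *Assume (A) and (B). Let $\mathcal M=\{1,2\}$, $\Lambda_{12},\Lambda_{21}>0$, and*

$$F(i,1,u)=c,\qquad F(i,2,u)=K\phi(i).$$

*There is a constant $K_0$, locally uniform in the rates, $q$, and $\xi$, such that the following hold for $K\ge K_0$ and every scheme.*

*(a) The functions $V(\cdot,\ell)$ are Lipschitz on $\mathcal G$, and the open set $\mathcal O=\{z\in\mathcal G:V(z,1)>0,\ V(z,2)>0\}$ is nonempty.*

*(b) For every $z\in\mathcal O$ and $\ell\in\mathcal M$,*

$$0<\liminf_{h\to0}\frac{V^h(z,\ell)-V(z,\ell)}{\sqrt{h\log(1/h)}}\le\limsup_{h\to0}\frac{V^h(z,\ell)-V(z,\ell)}{\sqrt{h\log(1/h)}}<\infty .$$

*(c) If $z=(G(v),v)$ with $v>v_*$ close to $v_*$, then $V(z,2)=0<\liminf_{h\to0}V^h(z,2)$.*

Part (c) is the classical tangency effect. It shows that convergence at every state, as stated in [15, Theorem 4.2], needs an additional hypothesis. The new phenomenon is (b).

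A natural remedy for tangency is to move the numerical boundary. No choice made independently of the cost improves the order.

**Corollary 4.2.** *In the setting of Theorem 4.1, stop the chain at any thresholds $\xi_h\to\xi$. There are states $z,z'\in\mathcal G$ and $\kappa>0$ such that, for each small $h$, the absolute error is at least $\kappa r_h$ either at $(z,1)$ for the cost above or at $(z',1)$ for the cost $F\equiv1$.*

The cost in Theorem 4.1 vanishes near the threshold in regime 2. The exponent $1/2$ remains a barrier for strictly positive costs. To show this, we add a regime $0$ satisfying the following open conditions.

**(C)** $\bar v_0>v_*$, $\ G(\bar v_0)+\bar v_0<1$, $\ 0<\bar c_0(\bar v_0)<1$, and $f_0(\xi,\bar v_0)>1$.

**Theorem 4.3.** *Assume (A)–(C). Let $\mathcal M=\{0,1,2\}$, with $\Lambda_{01},\Lambda_{12}>0$ and no other transitions. Let*

$$F(i,0,u)=a_0+c,\qquad F(i,1,u)=a_0,\qquad F(i,2,u)=a_0+K\phi(i).$$

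*Fix a scheme. If $a_0>0$ is small enough and $K$ is large enough, then*

$$\liminf_{h\to0}h^{-1/2}\big(V^h(z,0)-V(z,0)\big)>0$$

*for all $z\in\mathcal G$ near $(G(\bar v_0),\bar v_0)$. For the upwind scheme, the same $a_0$ and $K$ work under small changes of the positive rates, $q$, and $\xi$.*

## 5 Examples

**Example 5.1.** Take $\xi=1/10$, $i_1=1/5$, $q=1/2$, and

$$(\lambda_1,\mu_1,\gamma_1,\varepsilon_1)=\big(\tfrac1{10},\tfrac1{20},\tfrac1{20},\tfrac{19}{20}\big),\qquad(\lambda_2,\mu_2,\gamma_2,\varepsilon_2)=\big(4,\tfrac12,\tfrac12,\tfrac{19}2\big).$$

Then $H=1/2$, $v_*=2/5$, $\bar v_1=\bar v_2=1/40$, and $\beta_2=10\beta_1$. On $[2/5,1]$,

$$g'=\frac{4(G+v-1/2)}{10v-1/4}\le\frac25\quad\text{as long as }G\le\frac{19}{40}.$$

Hence $G(1)\le e^{6/25}/10<0.13$, and (B1) holds. Next, $f_1(i,v)=-(i+v)/10$. Thus $\bar c_1<0$ on $[0,2/5]$, and $\bar c_1=\frac3{10}(G+v)-\frac15$ on $[2/5,1]$. So (B2) holds with $v^\circ=3/4$. Theorem 4.1 applies to these and all nearby parameters, with any positive $\delta,\Lambda_{12},\Lambda_{21}$.

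**Example 5.2.** Add a regime with $\mu_0=9/10$ and $\varepsilon_0=1/10$, so that $\bar v_0=9/20$. For large $\lambda_0$, choose $\gamma_0>0$ so that $\bar c_0(\bar v_0)=f_0(G(\bar v_0),\bar v_0)=1/2$. Then $f_0(\xi,\bar v_0)=1/2+\lambda_0(G(\bar v_0)-\xi)>1$, and (C) holds.

## 6 Further Remarks

Under (A), the best rate that holds for almost all parameters of (1.1) is $\sqrt{h\log(1/h)}$. The assumptions of [15] allow $\sigma\equiv0$, so our lower bounds restrict any error estimate for the full class considered there. Our upper bound does not cover white noise, because the comparison principle used in its proof is then unavailable. We also do not know whether the logarithm is needed for almost all parameters when the cost is bounded away from zero. Stencils that widen as $h\to0$ lie outside our results.

## Appendix A. Proofs of results

Throughout, $h$ is small, and $C$ and $\kappa$ are positive constants that may change from line to line. They do not depend on $h$ or the control. They depend on the scheme only through $\mathcal K$ and $C_0$, and are locally uniform in the model parameters. Put $T_h=\delta^{-1}\log(1/h)$.

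Let $Z^h=(I^h,v^h)$ be the continuous-time chain that starts at $z_h$ and jumps by $hk$ at rate $\pi_k^h/h$. We construct it from Poisson random measures independent of the original filtration, using predictable versions of controls. Let $\mathcal L^h_u$ be the generator of $(Z^h,\alpha)$, and let $\tau_h=\inf\{t:I^h(t)\le\xi\}$. Define

$$U^h(z,\ell)=\inf_{u(\cdot)}\mathbb E\int_0^{\tau_h}e^{-\delta t}F(I^h,\alpha,u)\,dt .$$

This is a discounted problem with finitely many states and compact actions, so a stationary feedback is optimal. Parts (b) and (c) of the next lemma are fluid limit estimates of a standard type; compare [3].

**Lemma A.1.** *(a) $|V^h-U^h|\le Ch$.*

*(b) For any control, with probability at least $1-h$ there is an absolutely continuous path $Y$ with $Y(0)=z$ and*

$$|Y-Z^h|\le Cr_h,\qquad|\dot Y-b(Y,\alpha,u)|\le Cr_h\ \text{ a.e.}\qquad\text{on }[0,T_h].$$

*(c) Fix $T$. Let $Z$ solve (1.1) from $z$ with the same $\alpha$ and control process, and put $\Delta=\sup_{t\le T}|Z^h-Z|$. Then $\mathbb P(\Delta>Cr_h)\le h$ and $\mathbb E[\Delta\mid\alpha]\le C\sqrt h$.*

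**Proof.** Equation (3.2) is equivalent to

$$\min_u\Big[\mathcal L^h_uV^h-\frac{e^{\delta\Delta t^h}-1}{\Delta t^h}V^h+e^{\delta\Delta t^h}F\Big]=0 .$$

The maximum principle gives $0\le V^h\le C$. Hence $|\min_u[\mathcal L_u^hV^h-\delta V^h+F]|\le Ch$, and Dynkin's formula gives (a).

The process $M(t)=Z^h(t)-z_h-\int_0^t\sum_kk\pi_k^h\,ds$ is a martingale, even conditionally on $\alpha$. Its jumps have size at most $Ch$ and total rate at most $C/h$. So $\exp(\vartheta M_j(t)-C\vartheta^2ht)$ is a supermartingale when $|\vartheta|h\le1$. Taking $\vartheta=\pm r_h/h$ gives

$$\mathbb P\Big(\sup_{n\le t\le n+1}|M(t)-M(n)|>Lr_h\Big)\le4h^{L/2-C}.$$

For large $L$, the union of these events over $n\le T_h$ has probability at most $h$. Outside it, integration by parts on each unit interval shows that

$$R(t)=e^{-t}(z_h-z)+\int_0^te^{s-t}\,dM(s)$$

is bounded by $Cr_h$ on $[0,T_h]$. The path $Y=Z^h-R$ satisfies $\dot Y=\sum_kk\pi_k^h+R$, so (3.1) gives (b). Part (c) follows from Gronwall's inequality, using (b) for the first claim and Doob's inequality for the second.

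Finally, put $s=1-Y_1-Y_2$. Before $\tau_h\wedge T_h$ and while $s\ge0$, (b) gives $\dot s\ge\frac14\xi\min_\ell\gamma_\ell-Cs$. If $s(0)>0$, the chain therefore stays away from the edge $i+v=1$ until $\tau_h\wedge T_h$, with probability at least $1-h$. This justifies Remark 3.1. $\Box$

We will use Kamke's comparison principle. For $i\ge0$ we have $\partial_vb_1\le0$ and $\partial_ib_2\le0$. Suppose that $Z$ solves (1.1) and that a path $Y$ with $Y_1\ge0$ satisfies

$$\dot Y_1\le b_1(Y),\quad\dot Y_2\ge b_2(Y),\quad Y_1(0)\le Z_1(0),\quad Y_2(0)\ge Z_2(0).$$

Gronwall's inequality for $(Y_1-Z_1)^++(Z_2-Y_2)^+$ then gives $Y_1\le Z_1$ and $Y_2\ge Z_2$. The same holds with these six inequalities reversed.

**Proof of Theorem 3.2.** Comparison with perturbed problems follows ideas of Krylov [7] and Song and Yin [12]. The last step is a simple case of Struwe's monotonicity trick [13].

For a given control, let $I_s$ and $\tau_s$ be the prevalence and stopping time of the shifted model. By comparison, both are nonincreasing in $s$. By (A2), so is $V_s$.

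Work on the event in Lemma A.1(b), up to time $\tau_h\wedge T_h$. There $Y_1\ge\xi/2$. Put $Y^\pm=Y\pm(0,C_1r_h)$. Since $\partial_vb_2\le-\min_\ell(\mu_\ell+\varepsilon_\ell)<0$, a large $C_1$ gives

$$\dot Y_2^+\ge b_2(Y^+),\qquad\dot Y_2^-\le b_2(Y^-).$$

For $s=Lr_h$ with $L$ large, we also have

$$\dot Y_1^+\le b_1(Y^+)+sY_1^+,\qquad\dot Y_1^-\ge b_1(Y^-)-sY_1^- .$$

Comparison yields $I_s\le Y_1\le I_{-s}$, and hence $I_s-s\le I^h\le I_{-s}+s$. It follows that

$$\tau_s\wedge T_h\le\tau_h\wedge T_h\le\tau_{-s}\wedge T_h .$$

The exceptional event and the times after $T_h$ contribute $O(h)$ to each expected cost. By (A2), the three expected costs therefore satisfy $J_s-Cr_h\le J^h\le J_{-s}+Cr_h$.

Every control of the continuous model can drive the chain, which gives the right inequality in (3.3). For the left one, use the control process generated by an optimal feedback for the chain. Conditionally on the Poisson measures it is adapted to $\alpha$, so $J_s\ge V_s$. Lemma A.1(a) completes the proof of (3.3).

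The value is monotone in each coordinate of $((\gamma_\iota),\xi)$, so it is Lebesgue measurable. On each line with direction $(1,\dots,1)$ it has a finite derivative almost everywhere. At such points (3.3) gives an error $O(r_h)$. Fubini's theorem finishes the proof. $\Box$

We now assume (B). The function $g$ is $C^{1,1}$, and $g'>0$ on $(v_*,1]$. Define the *margin*

$$D(i,v)=g(v)-\log i .$$

A direct computation gives

$$b\cdot\nabla D=c-\bar c_\ell(v)-\lambda_\ell G(v)(1-e^{-D}),\qquad \mathcal L^h_uD=b\cdot\nabla D+O(\sqrt h)\quad(i>\xi).\tag{A.1}$$

Also $\bar c_2=1$ on $[v_*,1]$ and $\bar c_2\ge1$ on $[0,v_*]$.

The least cost of one visit to regime 2, per unit of $K$, is

$$P^h(z)=\inf_{u(\cdot)}\mathbb E\int_0^{\tau_h}e^{-(\delta-\Lambda_{22})t}\phi(I^h(t))\,dt,\qquad\text{with }\alpha\text{ frozen at }2 .$$

**Lemma A.2.** *There is $j>0$, independent of the scheme and locally uniform in the parameters, with the following property. For each scheme and each $v_1\in(v_*,1)$, there are $x_0,C>0$ such that at all grid points with $i>\xi$ and $v\ge v_1$:*

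*(a) $P^h(z)\ge j$ if $D(z)\le-x_0\sqrt h$;*

*(b) $P^h(z)\ge e^{-Cx^2}-Ch$ if $D(z)\le x\sqrt h$ and $1\le x\le\sqrt{\log(1/h)}$.*

**Proof.** *Step 1: survival is costly.* Choose $i_2\in(i_1,H-\bar v_2)$. In regime 2 we have $v(t)\to\bar v_2$ and $\dot I\ge\lambda_2I(H-I-v)$. Hence there is $T$ such that every unstopped solution from $[\xi,1]\times[0,1]$ has $I\ge i_2$ and $v<v_*$ on $[T-1,T]$. By Lemma A.1(c),

$$P^h(z)\ge2j\Big(\inf_{u(\cdot)}\mathbb P(\tau_h>T)-h\Big),\qquad 2j:=e^{-(\delta-\Lambda_{22})T}\phi\big(\tfrac{i_1+i_2}2\big).\tag{A.2}$$

*Step 2: a bound on the margin.* Along the chain, write $\lambda_2G(1-e^{-D})=\omega(t)D$ with $0\le\omega\le C$. Put $E(t)=\exp\int_0^t\omega$. Since $c\le\bar c_2$, (A.1) gives

$$E(t)D(Z^h(t))\le D(z)+C\sqrt h+N(t),\qquad t\le\tau_h\wedge T.\tag{A.3}$$

Here $N$ is the integral of $E$ against the martingale part of $D(Z^h)$, stopped at $\tau_h$. Its jumps are at most $Ch$, and $d\langle N\rangle\le Ch\,dt$.

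At time $\tau_h$ the margin is nonnegative. If $D(z)\le-x_0\sqrt h$, the event $\tau_h\le T$ therefore forces $\sup_{[0,T]}N\ge(x_0-C)\sqrt h$. For large $x_0$ this has probability at most $1/4$. Now (A.2) gives (a).

*Step 3: no control removes the fluctuations.* Since $g'(v_*)=0$, we can choose $v_*<v_2<v_3<v_1$ such that $|k_2|g'<1/2$ on $[v_2,v_3]$ for all $k\in\mathcal K$. Considering separately $k_1\ne0$ and $k_1=0$, we find in this strip

$$|k\cdot\nabla D|=\Big|k_2g'(v)-\frac{k_1}i\Big|\ge\min\Big\{\frac12,\ \min_{[v_2,v_3]}g'\Big\}>0 .$$

Moreover, $\sum_k\pi_k^h\ge\kappa$ there, by (3.1) and $\beta_2\ne0$. Hence $d\langle N\rangle\ge\kappa h\,dt$ while $t<\tau_h$ and $v^h\in[v_2,v_3]$.

Let $z$ be as in (b). The deterministic path $v(t)$ crosses the middle third of $[v_2,v_3]$ during an interval $[t_1,t_2]\subset[0,T]$ whose length does not depend on $z$. By (A.1), every solution of (1.1) from $z$ keeps $D\le r_h$. So $I\ge G(v_2)e^{-r_h}\ge\xi+\kappa$ up to time $t_2$. By Lemma A.1(c), the event

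$$\Omega_1=\{\tau_h>t_2,\ v^h\in[v_2,v_3]\text{ on }[t_1,t_2]\}$$

has probability at least $1-h$.

At those times in $[t_1,t_2]$ when the chain is stopped or outside the strip, add to $N$ the increments of an independent compensated Poisson process with jump size $h$ and rate $1/h$. The resulting martingale $\tilde N$ equals $N$ on $\Omega_1$. It obeys the same type of upper bounds, and $d\langle\tilde N\rangle\ge\kappa h\,dt$ throughout $[t_1,t_2]$.

*Step 4: a lower tail estimate.* Divide $[t_1,t_2]$ into $n\le C\log(1/h)$ equal parts. Let $X$ be the increment of $\tilde N$ over one part. Conditionally on the past,

$$\mathbb EX=0,\qquad\kappa h/n\le\mathbb EX^2\le Ch/n,\qquad\mathbb EX^4\le C\big((h/n)^2+h^4\big)\le C(h/n)^2,$$

where the last bound uses the Burkholder–Rosenthal inequality. Hölder's inequality gives

$$2\,\mathbb EX^-=\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\kappa\sqrt{h/n}.$$

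By the Paley–Zygmund inequality, $X\le-\kappa\sqrt{h/n}$ with conditional probability at least some $p_0>0$ independent of $h$ and $n$.

On each of $[0,t_1]$ and $[t_2,T]$, the oscillation of $\tilde N$ is at most $C\sqrt h$ with conditional probability at least $1/2$. Thus, with probability at least $p_0^n/4$,

$$\tilde N\le(C-\kappa\sqrt n)\sqrt h\quad\text{on }[t_2,T].$$

Take $n=\lceil C_2x^2\rceil$ with $C_2$ large. On the intersection of this event with $\Omega_1$, the right side of (A.3) is negative on $[t_2,T]$, so $\tau_h>T$. Hence $\mathbb P(\tau_h>T)\ge p_0^n/4-h$, and (A.2) gives (b). $\Box$

**Proof of Theorem 4.1.** *Step 1: a candidate control.* Let $\xi<i\le G(v)$. The path $v(t)$ does not depend on the control. It reaches $v_*$ at a time $t_*$ bounded by a constant $T_0$, and stays below $v_*$ afterwards. Put $\eta=-f_1(\xi,0)>0$. Since $\bar c_1\le-\eta$ on $[0,v_*]$, we can fix $v_*<v_1<\hat v$ with $\bar c_1<0$ on $[0,\hat v]$.

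Let $(D^*,A)$ solve the reflected equation

$$D^*(t)=D(z)-\int_0^t\big[\mathbf 1_{\{\alpha=1\}}\bar c_1(v)+\lambda_\alpha G(v)(1-e^{-D^*})\big]ds+A(t).\tag{A.4}$$

Here $D^*\ge0$, $A(0)=0$, and $A$ is nondecreasing and increases only when $D^*=0$. The Skorokhod map is Lipschitz in the supremum norm, so there is a unique adapted solution. Its paths are Lipschitz, and $\dot D^*=0$ a.e. on $\{D^*=0\}$. Therefore

$$\dot A=a:=\mathbf 1_{\{\alpha=1,\ D^*=0\}}\,\bar c_1(v)^+\in[0,1]\quad\text{a.e.}$$

In particular, $a>0$ implies $v>\hat v$.

Use the control $a$ in regime 1 and the control $1$ in regime 2. By (A.1), the resulting path $(I^*,v)$ has margin $D^*$ on $[0,t_*]$. Thus $I^*\le G(v)<i_1$ there, and $I^*(t_*)\le\xi$. Consequently,

$$V(z,\ell)\le W(z,\ell):=\mathbb E\int_0^\infty e^{-\delta t}a(t)\,dt .$$

Suppose $t<t_*$ and $I^*>\xi$. The derivative of $\log I^*$ is then at most $-a-\eta$ in regime 1, and at most $0$ in regime 2. Also $a=0$ when $I^*\le\xi$ or $t\ge t_*$. Hence, for every $t$,

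$$\int_t^\infty\big(a+\eta\mathbf 1_{\{a>0\}}\big)ds\le\big(g(v(t))-D^*(t)-\log\xi\big)^+.\tag{A.5}$$

*Step 2: comparison with the chain.* Run the chain under its optimal feedback with the same $\alpha$, and put $\theta=\tau_h\wedge T_0$. Apply the strong Markov property at the switches from 1 to 2, whose intensity is $\Lambda_{12}\mathbf 1_{\{\alpha=1\}}$. This gives

$$U^h\ge\mathbb E\int_0^\theta e^{-\delta t}\mathbf 1_{\{\alpha=1\}}\big[c+K\Lambda_{12}P^h(Z^h)\big]dt.\tag{A.6}$$

Let $y=D(Z^h)-D^*$ and $\Delta=\sup_{t\le T_0}|v^h-v|$. Then $y(0)=O(h)$ and $\mathbb E\Delta\le C\sqrt h$. By (A.1) and (A.4), the drift of $y$ before $\theta$ is at most

$$c\mathbf 1_{\{\alpha=1\}}-a-\omega(t)y+C(\Delta+\sqrt h),\qquad\text{where }0\le\omega\le C .$$

Put $\rho=x_0\sqrt h$. Choose a convex $C^2$ function $\psi$ with $\psi=0$ on $(-\infty,-2\rho]$, $\psi'=1$ on $[-\rho,\infty)$, and $\psi''\le2/\rho$. Then $y^+\le\psi(y)\le y^++2\rho$ and $-y\psi'(y)\le2\rho$. Moreover,

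$$\psi'(y)\big(c\mathbf 1_{\{\alpha=1\}}-a\big)\le c\mathbf 1_{\{\alpha=1\}}-a+\mathbf 1_{\{a>0,\ y<-\rho\}} .$$

The second-order contribution of the jumps to the drift of $\psi(y)$ is at most $Ch/\rho\le C\sqrt h$. Dynkin's formula for $e^{-\delta t}\psi(y)$ therefore yields

$$\mathbb Ee^{-\delta\theta}y^+(\theta)+\delta\,\mathbb E\int_0^\theta e^{-\delta t}y^+dt\le\mathbb E\int_0^\theta e^{-\delta t}\big[c\mathbf 1_{\{\alpha=1\}}-a+\mathbf 1_{\{a>0,\ y<-\rho\}}\big]dt+C\sqrt h.\tag{A.7}$$

If $\theta=\tau_h$, then $I^h(\theta)\le\xi$, so the right side of (A.5) at $t=\theta$ is at most $y^+(\theta)+C\Delta$. If $\theta=T_0$, the left side of (A.5) vanishes. Thus

$$\mathbb E\int_\theta^\infty e^{-\delta t}\big(a+\eta\mathbf 1_{\{a>0\}}\big)dt\le\mathbb Ee^{-\delta\theta}y^+(\theta)+C\sqrt h .$$

Combining this with (A.6) and (A.7), we obtain

$$U^h-W\ge\mathbb E\int_0^\infty e^{-\delta t}\mathbf 1_{\{a>0\}}B(t)\,dt-C\sqrt h,$$

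where $B=\eta$ after $\theta$, and before $\theta$

$$B=K\Lambda_{12}P^h(Z^h)+\delta y^+-\mathbf 1_{\{y<-\rho\}} .$$

*Step 3: every margin has a price.* Set $K_0=2/(j\Lambda_{12})$. Choose $\kappa_1\in(0,1]$ with $C\kappa_1^2\le1/4$, where $C$ is the constant of Lemma A.2(b). When $a>0$ we have $y=D(Z^h)$. Outside an event of probability at most $h$, we also have $v^h\ge v_1$ at all such times. Before $\theta$ there are then three cases.

- If $y<-\rho$, then $B\ge K\Lambda_{12}j-1\ge1$.
- If $-\rho\le y\le\kappa_1r_h$, then $B\ge K\Lambda_{12}(h^{1/4}-Ch)$.
- If $y>\kappa_1r_h$, then $B\ge\delta\kappa_1r_h$.

In each case, and also after $\theta$, we have $B\ge\delta\kappa_1r_h$ for small $h$. On the exceptional event $B\ge-1$. Since $\mathbf 1_{\{a>0\}}\ge a$, Lemma A.1(a) gives

$$V^h(z,\ell)\ge(1+\delta\kappa_1r_h)\,W(z,\ell)-C\sqrt h.\tag{A.8}$$

*Step 4: identification of $V$.* The functions $g$ and $g'$ depend on $(\gamma_1,\gamma_2,\xi)$ in a locally Lipschitz way in the supremum norm. Indeed, on a fixed interval containing $[v_*,1]$ and a left neighborhood of $v_*$, they solve $g'=\lambda_2(e^g+v-H)^+/|\beta_2|$ with initial value $\log\xi$. Apply the Lipschitz property of the Skorokhod map and Gronwall's inequality to (A.4) on $[0,T_0]$. Since $A$ is constant after $T_0$, it follows that $W=\delta\,\mathbb E\int_0^\infty e^{-\delta t}A\,dt$ is Lipschitz in $z$ and locally Lipschitz in $(\gamma_1,\gamma_2,\xi)$.

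Fix $z\in\mathcal G$. For small $|s|$, the shifted model satisfies (B), and $z$ lies in its set $\mathcal G$. Let $W_s$ be its candidate cost and $V_s^h$ its upwind value. For $s>0$, (A.8) and Theorem 3.2 give

$$W_s\le\liminf_{h\to0}V^h_s\le V .$$

Letting $s\downarrow0$ shows that $V=W$ on $\mathcal G$.

Near $v^\circ$ we have $\bar c_1\ge\kappa$. There a positive $D^*$ decreases at rate at least $\kappa$ in regime 1, and does not increase in regime 2. Take $z\in\mathcal G$ close to $(G(v^\circ),v^\circ)$. With positive probability, $\alpha$ is in regime 1 almost at once and stays there for a fixed short time. On that event $a>0$ on an interval. Hence $W(z,\ell)>0$ for both $\ell$, which proves (a).

The lower bound in (b) is (A.8). The upper bound follows from

$$V^h\le V_{-Lr_h}+Cr_h\le W_{-Lr_h}+Cr_h\le V+Cr_h .$$

For (c), let $v_*<v<\hat v$ and $z=(G(v),v)$. Then $a\equiv0$, so $V(z,2)=0$. On the other hand, $D(z_h)=O(h)$. Lemma A.2(b), with $x=1$ and any $v_1\in(v_*,v)$, gives $U^h(z,2)\ge KP^h(z_h)\ge\kappa$. $\Box$

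**Proof of Corollary 4.2.** Put $\xi'=\xi+\kappa_2r_h$, with $\kappa_2>0$ small. The value of the chain is nonincreasing in its threshold.

Suppose $\xi_h\le\xi'$, and take $z\in\mathcal O$. Apply (A.8) to the model with threshold $\xi'$. Its constants are locally uniform, and $W$ is Lipschitz in the threshold. So the computed value exceeds $V(z,1)$ by at least $(\delta\kappa_1V(z,1)-C\kappa_2)r_h-C\sqrt h$. Choose $\kappa_2$ so that the coefficient of $r_h$ is positive.

Suppose $\xi_h>\xi'$, and let $F\equiv1$. By comparison, $c\equiv1$ is optimal for (1.1). Choose $z'\in\mathcal G$ so close to a point $(\xi,v)$ with $v>v_*$ that, for every path of $\alpha$, we have $-C\le\dot I\le-\kappa$ until $I$ falls below $\xi-\kappa$. Use $c\equiv1$ for the chain too. It stops no later than the time at which $I=\xi'-\Delta$, with $\Delta$ as in Lemma A.1(c). On $\{\Delta\le Cr_h\}$, its discounted stopping time is thus smaller than that of (1.1) by at least $\kappa r_h-C\Delta$. Taking expectations, the computed value is at most $V(z',1)-\kappa r_h+C\sqrt h$. $\Box$

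**Proof of Theorem 4.3.** Put $z_0=(G(\bar v_0),\bar v_0)$. Fix $v_*<v_1<\hat v<\bar v_0$ and $x\ge1$. In this proof $C$ and $\kappa$ do not depend on $x$, $K$, or $a_0\le1$. The positive constants $\kappa_x$ may depend on $x$, and the terms $O(h)$ on all three.

*Step 1: the cost from regime 1.* Let $z^*$ be near $z_0$ with $D(z^*)\ge0$. Let $(\tilde I,\tilde v)$ be the path from $(z^*,1)$ under $c\equiv1$. By (A.1), its margin stays nonnegative while $\tilde v\ge v_*$. It therefore stops at a time $\tilde\tau\le T_0$, with $\tilde v\ge v_*$ and $\tilde I<i_1$ until then. Its cost is $a_0\Theta(z^*)$, where $\Theta(z^*)=\mathbb E\int_0^{\tilde\tau}e^{-\delta t}dt$.

We claim that, at grid points $z'$ with $i'>\xi$ and $v'\ge\hat v$,

$$U^h(z',1)\ge a_0\Theta(z^*)-Ca_0\big(|z'-z^*|+\sqrt h\big)+K\kappa_x\big(x\sqrt h-D(z')\big)^+.\tag{A.9}$$

We bound the two parts of the cost separately, for an arbitrary control.

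Let $S$ be the time of the switch to regime 2. Before $S\wedge\tilde\tau$ we have $\dot{\tilde I}\le-\xi$. On $[S,\tilde\tau]$, (A.1) and $\bar c_1<1$ give

$$\kappa S\le D(\tilde I,\tilde v)\le g(\tilde v)-\log\xi\le C(\tilde v-v_*)^2 .$$

Hence $-\dot{\tilde I}\ge\lambda_2\xi(\tilde v-v_*)\ge\kappa\sqrt S$ there. By comparison and Lemma A.1(c), $I^h\ge\tilde I-\Delta'$ on $[0,T_0]$, where $\mathbb E[\Delta'\mid\alpha]\le C(|z'-z^*|+\sqrt h)$. Therefore $(\tilde\tau-\tau_h)^+\le C\Delta'/\sqrt{S\wedge1}$. Since $(S\wedge1)^{-1/2}$ is integrable, this gives the terms of (A.9) that contain $a_0$.

With $\alpha$ frozen at 1, the remaining cost is at least

$$K\Lambda_{12}\,\mathbb E\int_0^{\tau_h}e^{-(\delta+\Lambda_{12})t}P^h(Z^h)\,dt .$$

Suppose $d=x\sqrt h-D(z')>0$. Let $\zeta$ be the first time at which $D(Z^h)>x\sqrt h$, or $v^h<v_1$, or $t=1$. Before $\zeta$ we have $I^h>\xi$, and $P^h\ge\kappa_x$ by Lemma A.2(b).

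Let $\chi\ge0$ be smooth, zero on $[\hat v,1]$, and one on $[0,v_1]$. Since $D$ is bounded, for a large constant $C_3$ the process $D(Z^h)+C_3(\chi(v^h)+t)$ increases by at least $d$ between times $0$ and $\zeta$. Its drift is bounded, so $\mathbb E\zeta\ge\kappa d$. This proves (A.9).

*Step 2: the cost in regime 0.* Let $z\in\mathcal G$ be near $z_0$. Freeze $\alpha$ at 0, and put $\nu=\delta+\Lambda_{01}$. Let $Z^*=(I^*,v)$ use the control $a=0$ until its margin vanishes, at a time $t_0$, and the control $a=\bar c_0(v)$ afterwards. By (C) and (A.1), this control is admissible, $t_0\le1$, and $Z^*$ stays near $z_0$. Conditioning on the first switch gives

$$V(z,0)\le\int_0^\infty e^{-\nu t}\big[a_0+a+\Lambda_{01}a_0\Theta(Z^*)\big]dt .$$

For the chain under its optimal feedback, it gives

$$U^h(z,0)=\mathbb E\int_0^{\tau_h}e^{-\nu t}\big[a_0+c+\Lambda_{01}U^h(Z^h,1)\big]dt .$$

The equation for $v$ is linear and stable, so $\mathbb E|v^h(t)-v(t)|\le C\sqrt h$ for all $t$. Also $b_1\ge\kappa$ near $(\xi,\bar v_0)$ under every control, by (C). Lemma A.1(b) then shows that, with probability at least $1-h$, we have $\tau_h>T_h$ and $v^h\ge\hat v$ on $[0,T_h]$. Put $\theta=\tau_h\wedge T_h$, so that $\mathbb Ee^{-\nu\theta}\le2h$.

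The drift of $y=D(Z^h)-D(Z^*)$ is $c-a-\omega(t)y+O(\sqrt h+|v^h-v|)$, with $0\le\omega\le C$. Dynkin's formula gives

$$\mathbb E\int_0^\theta e^{-\nu t}(c-a)\,dt\ge\mathbb E\int_0^\theta e^{-\nu t}(\nu y^+-Cy^-)\,dt-C\sqrt h .$$

For $t\le t_0$ we have $c-a\ge0$. An integrating factor, as in (A.3), then gives $\mathbb E\,y^-(t\wedge\theta)\le C\sqrt h$.

Now use (A.9) and $|Z^h-Z^*|\le C(|y|+|v^h-v|)$ to obtain

$$U^h(z,0)-V(z,0)\ge\mathbb E\int_0^\theta e^{-\nu t}\Big[(\nu-Ca_0)y^+-Cy^-+K\kappa_x\big(x\sqrt h-D(Z^h)\big)^+\Big]dt-C\sqrt h-O(h).$$

Take $a_0$ with $Ca_0\le\nu/2$. The times before $t_0$ contribute at least $-C\sqrt h$. After $t_0$ we have $D(Z^h)=y$, so the bracket is at least $\nu x\sqrt h/2$ whenever $K\kappa_x\ge C+\nu$. By Lemma A.1(a),

$$V^h(z,0)-V(z,0)\ge\big(\tfrac12xe^{-\nu}-C\big)\sqrt h-O(h).$$

Choose first $x$ and then $K$ large. The last assertion of the theorem follows from the local uniformity of the constants. $\Box$
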